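# Privacy in Multi-armed Bandits: Lower Bounds by Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the minimax regret lower bound for locally private bandits of Basu, Dimitrakakis and Tossou. We move the mean of one arm up and down by the same amount. The product of the two likelihood ratios then has a lower bound on every single history, and one application of the Cauchy–Schwarz inequality turns this into a regret bound. The proof needs no KL-divergence, chain rule, contraction theorem or testing inequality. It covers all horizons and adaptive mechanisms, improves the constant, and gives the Bayesian bound without a minimax theorem. A variant gives the problem-dependent bound.

## 1 Introduction

*Local differential privacy* asks each individual to randomise their own data before anybody else sees it (Duchi et al., 2013). The randomisation must make any two values of the data hard to tell apart.

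**Definition 1 ($\epsilon$-Local Randomiser).** A Markov kernel $M$ from rewards to messages is an $\epsilon$-local randomiser if
$$M(S\mid r)\le e^{\epsilon}M(S\mid r')$$
for all rewards $r,r'$ and all measurable sets $S$ of messages.

In a *multi-armed bandit*, a learner chooses one of $K$ arms in each of $T$ rounds. For example, a doctor chooses treatments, and each patient reports a randomised version of the result. Basu et al. (2019) quantified the cost of this randomisation. Put $b_\epsilon=\min\{2,e^\epsilon\}(e^\epsilon-1)$. Their Local Private Minimax Regret Bound states that, over environments with finite variance,
$$\mathrm{Reg}_{\mathrm{minimax}}(T)\ \ge\ \frac{c\,\sqrt{(K-1)T}}{b_\epsilon}\qquad\text{for }T\ge \frac{K-1}{b_\epsilon^2},\tag{1}$$
with $c=1/(4e^4)$. We treat (1) as their main theorem: it is the first of their four theorems, and its proof is the template for the other three.

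**Our Contribution.** We prove (1) with $c=1/8$, as a consequence of a stronger bound (Theorem 4). The earlier proofs pass from regret to a divergence, split the divergence over rounds, and show that privacy contracts each term. We replace these stages by the identity $(1+u)(1-u)=1-u^2$ and the Cauchy–Schwarz inequality. The whole proof is Appendix A.1, which relies on no other result about bandits or privacy. Table 1 compares the proofs.

| Proof | Lower bound | Tools |
|---|---|---|
| Basu et al. (2019) | $\dfrac{\sqrt{(K-1)T}}{4e^4\,b_\epsilon}$ | KL decomposition, contraction theorem of Duchi et al., Pinsker, Bretagnolle–Huber |
| Richard (2026), with one context | $\dfrac1{32}\min\Big\{T,\dfrac{2\sqrt{KT}}{\kappa}\Big\}$ | KL chain rule, contraction theorems of Asoodeh and Zhang, KL change of measure |
| Theorem 4 | $\dfrac18\min\Big\{T,\dfrac{\sqrt{2KT}}{\kappa}\Big\}$ | Bernoulli's inequality, Cauchy–Schwarz |

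*Table 1: Proofs of the locally private minimax bound, with $\kappa=2\tanh(\epsilon/2)$.*

We also deal with their other three theorems. We strengthen the problem-dependent bound (Theorem 7). We do not prove the two non-local minimax bounds as printed, because they are false for bounded rewards (Section 4.4).

Sections 2 and 3 fix the model, Section 4 states the results, and Section 5 describes earlier work. The proofs are in Appendices A and B.

## 2 Multi-armed Bandits

Let $K\ge2$. An *environment* $\nu$ consists of reward distributions $f_1,\dots,f_K$ with finite means $\mu_1,\dots,\mu_K$. We write $\mu^*=\max_a\mu_a$. In round $t$, the arms generate fresh independent *outcomes* $x_{t,a}\sim f_a$. The learner draws an arm $A_t$ and earns the *reward* $r_t=x_{t,A_t}$.

Let $N_a$ be the number of draws of arm $a$ in $T$ rounds, so that $\sum_aN_a=T$. The *regret* of an algorithm $\pi$ is
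$$\mathrm{Reg}(\pi,\nu,T)=\sum_{a=1}^K(\mu^*-\mu_a)\,\mathbb E_\nu[N_a].$$

The *minimax regret* is $\mathrm{Reg}_{\mathrm{minimax}}(T)=\inf_\pi\sup_\nu\mathrm{Reg}(\pi,\nu,T)$. A lower bound for Bernoulli environments also holds for every larger class, such as rewards in $[0,1]$ or rewards with finite variance.

The *Bayesian regret* $\mathrm{Reg}_{\mathrm{Bayes}}(\pi,T,Q)$ is the average regret under a prior $Q$ on environments. The *Bayesian minimax regret* is $\inf_\pi\sup_Q\mathrm{Reg}_{\mathrm{Bayes}}(\pi,T,Q)$.

## 3 Local Privacy in Bandits: Definitions

A locally private learner sees a message $Z_t$ in place of $r_t$. Its *observed history* is $\mathcal H_t=(A_1,Z_1,\dots,A_t,Z_t)$. Messages lie in a standard Borel space, so densities between kernels can be chosen jointly measurable.

**Definition 2 ($\epsilon$-Locally Private Bandits).** An $\epsilon$-locally private algorithm draws $A_t\sim\pi_t(\cdot\mid\mathcal H_{t-1})$ and observes $Z_t\sim M_t(\cdot\mid r_t)$. Here $M_t$ is an $\epsilon$-local randomiser, which may depend on $\mathcal H_{t-1}$ and $A_t$.

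Basu et al. prove (1) for a fixed randomiser applied to each reward, which is a special case. Section 4.4 discusses other readings of their model.

We take $0<\epsilon\le\infty$ and put
$$\kappa=2\,\frac{e^\epsilon-1}{e^\epsilon+1}.$$
The value $\epsilon=\infty$ means that there is no privacy constraint, and then $\kappa=2$.

## 4 Regret Lower Bounds for Private Bandits

**Reflection in the Sequential Setting.** Let $\nu_0$ be the environment in which every arm is Bernoulli$(1/2)$, and let $\mathbb E_0$ denote expectation under it. Fix $0<\Delta\le1/2$. The environment $\nu_a^\pm$ is obtained by changing the mean of arm $a$ to $1/2\pm\Delta$. Let $L_a^\pm$ be the likelihood ratio of $\mathcal H_T$ under $\nu_a^\pm$ with respect to $\nu_0$.

We measure regret only in $\nu_a^+$. The difficulty is that $L_a^+$ can be very small on some histories. The *reflected* environment $\nu_a^-$ controls this: on such histories $L_a^-$ is large unless arm $a$ is drawn often, and $L_a^-$ has mean one.

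**Lemma 3 (Reflection).** *For every $\epsilon$-locally private algorithm and every arm $a$, the ratios $L_a^\pm$ exist and satisfy*
$$L_a^+L_a^-\ \ge\ 1-\kappa^2\Delta^2N_a .$$

*Proof Sketch.* Each draw of arm $a$ multiplies $L_a^\pm$ by $1\pm\Delta u$, and privacy says that $|u|\le\kappa$. The terms linear in $u$ cancel in the product. ∎

The inequality holds history by history, so the adaptivity of the algorithm needs no separate treatment.

### 4.1 Minimax Regret

**Theorem 4 (Locally Private Minimax Regret Bound).** *Let $K\ge2$, $T\ge1$ and $0<\epsilon\le\infty$. For every $\epsilon$-locally private algorithm $\pi$, there is a Bernoulli environment $\nu$ such that*
$$\mathrm{Reg}(\pi,\nu,T)\ \ge\ \frac18\min\Big\{T,\ \frac{\sqrt{2KT}}{\kappa}\Big\}.\tag{2}$$

This contains (1) with $c=1/8$. Indeed, $\kappa\le e^\epsilon-1\le b_\epsilon$, and the condition on $T$ in (1) says that $T\ge\sqrt{(K-1)T}/b_\epsilon$. Hence both entries of the minimum are at least $\sqrt{(K-1)T}/b_\epsilon$.

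For small $\epsilon$, the bound has order $\min\{T,\sqrt{KT}/\epsilon\}$. As $\epsilon\to\infty$, the right side of (1) vanishes, while (2) retains the non-private rate.

### 4.2 Bayesian Minimax Regret

The proof of Theorem 4 averages over $K$ environments that do not depend on the algorithm. It therefore exhibits a hard prior.

**Corollary 5 (Locally Private Bayesian Regret Bound).** *Let $\Delta=\min\{1/2,\ \kappa^{-1}\sqrt{K/(2T)}\}$, and let $Q$ be uniform on $\nu_1^+,\dots,\nu_K^+$. For every $\epsilon$-locally private algorithm, $\mathrm{Reg}_{\mathrm{Bayes}}(\pi,T,Q)$ is at least the right side of (2). The same bound thus holds for the Bayesian minimax regret.*

### 4.3 Problem-dependent Regret

For general rewards, a reflected environment need not exist. However, the argument only needs a non-negative weight $L^-$ of mean at most one. Write $\mathrm{TV}(f,f')=\sup_S|f(S)-f'(S)|$, and assume from now on that $\epsilon<\infty$.

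**Lemma 6 (Reflection for General Rewards).** *Let $\nu'$ be obtained from $\nu$ by replacing $f_a$ with $f'$, and put $\eta=(e^\epsilon-1)^2\,\mathrm{TV}(f_a,f')^2$. For every $\epsilon$-locally private algorithm, the likelihood ratio $L^+$ of $\mathcal H_T$ under $\nu'$ with respect to $\nu$ exists. Moreover, there is $L^-\ge0$ with*
$$\mathbb E_\nu[L^-]\le1\qquad\text{and}\qquad L^+L^-=(1+\eta)^{-N_a}.$$

An algorithm is *consistent* on a class $\mathcal E$ if its regret is $o(T^p)$ for all $p>0$ and all environments in $\mathcal E$. Given $\nu\in\mathcal E$, call $f'$ an *alternative* for a suboptimal arm $a$ if its mean exceeds $\mu^*$ and replacing $f_a$ with $f'$ gives an environment in $\mathcal E$. Let $d_a$ be the infimum of $\mathrm{TV}(f_a,f')$ over all alternatives. We use the conventions $\inf\emptyset=\infty$ and $1/0=\infty$.

**Theorem 7 (Problem-dependent Locally Private Regret Bound).** *If an $\epsilon$-locally private algorithm $\pi$ is consistent on $\mathcal E$, then for every $\nu\in\mathcal E$,*
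$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(\pi,\nu,T)}{\ln T}\ \ge\sum_{a:\,\mu_a<\mu^*}\frac{\mu^*-\mu_a}{(e^\epsilon-1)^2\,d_a^2}.$$

The corresponding theorem of Basu et al. has denominator $2b_\epsilon^2\,\mathrm{KL}(f_a\|f^*)$, where $f^*$ is the optimal reward distribution. Step 1 of their proof assumes that for every $\delta>0$ there is an alternative with $\mathrm{KL}(f_a\|f')\le\mathrm{KL}(f_a\|f^*)+\delta$. Under this assumption, Pinsker's inequality $2\,\mathrm{TV}^2\le\mathrm{KL}$ gives $2d_a^2\le\mathrm{KL}(f_a\|f^*)$. So Theorem 7 implies their bound, with a factor of at least four to spare. We use Pinsker's inequality only for this comparison.

### 4.4 Discussion

**Other Readings of the Local Model.** The computation of Basu et al. uses the divergence between unit-variance Gaussians. Also, their graphical model lets the mechanism read the whole outcome vector $\mathbf x_t$. Reflection proves (1) under each of these readings too.

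**Proposition 8 (Gaussian Rewards and Privatised Outcome Vectors).** *The minimax regret is at least $\frac1{32}\min\{T,\sqrt{KT}/(e^\epsilon-1)\}$ in each of the following settings.*

1. *The algorithm satisfies Definition 2, and the rewards are unit-variance Gaussians with means in $[0,1]$.*
2. *The rewards are Bernoulli, and $Z_t\sim M_t(\cdot\mid\mathbf x_t)$, where $M_t(S\mid\mathbf x)\le e^\epsilon M_t(S\mid\mathbf x')$ for all $S,\mathbf x,\mathbf x'$.*

**Non-local Privacy.** An algorithm that sees the true rewards is *$\epsilon$-DP* if changing one outcome vector changes the probability of each action sequence by a factor of at most $e^\epsilon$. It is *$\epsilon$-instantaneous DP* if the same holds for the conditional probability of each action given the earlier actions.

For both notions, Basu et al. state bounds of the form $\varphi(\epsilon)\sqrt{(K-1)T}$ for all large $T$. With their other constants fixed, $\varphi(\epsilon)\to\infty$ as $\epsilon\to0$. Its order is $1/\epsilon$ for instantaneous DP and $\epsilon^{-1/(2\epsilon)}$ for DP.

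It is now known that non-local privacy has an additive cost (Sajed and Sheffet, 2019; Azize and Basu, 2022). We record a version of this fact without logarithms, which rules out every such $\varphi$ for bounded rewards.

**Proposition 9 (No Unbounded Factor under Non-local Privacy).** *Let $K=2$, with rewards in $[0,1]$. For all $\epsilon>0$ and $T\ge1$, some algorithm is both $\epsilon$-DP and $2\epsilon$-instantaneous DP, and has regret at most $3\sqrt T+3\lceil4/\epsilon^2\rceil$ in every environment.*

This algorithm reads only privatised sums of rewards. So it is essential in (1) that each round is randomised separately. Privacy of the input sequence as a whole does not suffice.

A corrected DP bound does hold. The unbounded factor first appears in the last line of the proof of Basu et al. The line before it claims
$$\mathrm{Reg}_{\mathrm{minimax}}(T)\ge\frac{\sqrt{hT}}{8\,e^{2(\epsilon+c)}(1+\epsilon^2)^{1/(2\epsilon)}}\qquad\text{for }T\ge h=\frac{(K-1)\ln(1+\epsilon^2)}{\epsilon\, e^{2(\epsilon+c)}},$$
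where $c\ge0$ now denotes their smoothness constant. Since $h\le K\epsilon e^{-2\epsilon}\le K/2$, the right side is at most $\frac18\min\{T,\sqrt{KT/2}\}$. For any class containing the Bernoulli environments, this claim therefore follows from the non-private case $\kappa=2$ of Theorem 4.

## 5 Existing Lower Bounds for Non-private and Private Bandits

**Non-private Lower Bounds.** The environments $\nu_a^+$ and the average over $a$ come from Auer et al. (2002), whose proof uses the KL chain rule and Pinsker's inequality. Slivkins (2019) simplifies the proof so that it needs KL-divergence only for product measures. Working with the fraction $N_a/T$ in place of an event follows Garivier et al. (2019).

Lai and Robbins (1985) and Mannor and Tsitsiklis (2004) argue directly with a likelihood ratio. They control it on an event of large probability, using a law of large numbers or a maximal inequality. Reflection removes that step. The rest of the proof of Theorem 7 follows the scheme of Lai and Robbins.

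**Lower Bounds for Locally Private Bandits.** Gajane et al. (2018) and Ren et al. (2020) prove problem-dependent bounds. The result closest to Theorem 4 is Theorem 1 of Richard (2026), which treats the more general contextual problem and allows adaptive mechanisms. With one context it has the same order as (2) for every $\epsilon$, so we claim no new rate. Its proof combines the chain rule with the contraction theorems of Asoodeh and Zhang (2024). Bongole et al. (2026) bound the Bayesian tail risk using the chain rule, the contraction theorem of Duchi et al. and a Fano-type inequality.

Another route uses the fact that a private channel on one bit is a post-processing of randomised response (Kairouz et al., 2016). This reduces (1) to the non-private lower bound, which must then be proved. Appendix A.1 proves both at once.

**Origins of the Technique.** Pairing two opposite perturbations and applying Cauchy–Schwarz is the device behind Mermin–Wagner estimates in statistical mechanics. The pairing goes back at least to Pfister (1981). For a version for product measures, see Dembin et al. (2024, Lemma 2.12). We borrow this device, and we have not seen it applied to bandit regret.

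Lemma 6 is a form of the classical second-moment change of measure, and its first estimate appears in Duchi et al. (2013). The use of orthogonality in Proposition 8 is familiar from estimation under information constraints (Acharya et al., 2023).

## 6 Discussion and Future Work

The minimax cost of local privacy follows from one pointwise inequality between two likelihood ratios. Privacy enters only through the bound $|u|\le\kappa$, and the draw counts only through $\sum_aN_a=T$.

The pointwise bound relies on pure privacy. Under approximate privacy, rare messages may violate it. It would be interesting to find an equally short argument for that setting, and for bandits with private contexts.

## Appendix A. Proofs of Sections 4.1–4.3 (Regret Lower Bounds)

### A.1 Proofs for Minimax and Bayesian Minimax Regret

**Proof of Lemma 3.** Fix a round $t$, the past history and the arm drawn. Write $M^r=M_t(\cdot\mid r)$ for $r\in\{0,1\}$. Under $\nu_0$, the message has law $\bar M=(M^0+M^1)/2$. The inequalities $M^1\le e^\epsilon M^0$ and $M^0\le e^\epsilon M^1$ rearrange to
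$$-\kappa\bar M\le M^1-M^0\le\kappa\bar M .$$
For $\epsilon=\infty$ this holds trivially. Hence $M^1-M^0$ has a density $u_t$ with respect to $\bar M$, and $|u_t|\le\kappa$.

A Bernoulli$(1/2\pm\Delta)$ reward produces the message law $\bar M\pm\Delta(M^1-M^0)$, whose density is $1\pm\Delta u_t$. The rule for choosing arms and the message laws of the other arms are the same in $\nu_0$ and $\nu_a^\pm$. Therefore
$$L_a^\pm=\prod_{t:\,A_t=a}\big(1\pm\Delta u_t(Z_t)\big).$$
Since $\kappa\Delta\le1$, multiplying these and using Bernoulli's inequality gives
$$L_a^+L_a^-=\prod_{t:\,A_t=a}\big(1-\Delta^2u_t(Z_t)^2\big)\ge(1-\kappa^2\Delta^2)^{N_a}\ge1-\kappa^2\Delta^2N_a.\qquad∎$$

**Proof of Theorem 4 and Corollary 5.**

**Step 1:** Let $\Delta=\min\{1/2,\ \kappa^{-1}\sqrt{K/(2T)}\}$ and $W_a=1-N_a/T$. In $\nu_a^+$, each draw of an arm other than $a$ costs $\Delta$. Thus
$$R_a:=\mathrm{Reg}(\pi,\nu_a^+,T)=\Delta T\ \mathbb E_0[W_aL_a^+].$$

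**Step 2:** The non-negative numbers $W_a$ and $L_a^+L_a^-$ are both at least $1-KN_a/(2T)$. For the first this follows from $K\ge2$, and for the second from Lemma 3. Their geometric mean has the same lower bound.

**Step 3:** Since $\mathbb E_0[L_a^-]=1$, the Cauchy–Schwarz inequality gives
$$\sqrt{\frac{R_a}{\Delta T}}\ \ge\ \mathbb E_0\sqrt{W_aL_a^+L_a^-}\ \ge\ 1-\frac{K\,\mathbb E_0[N_a]}{2T}.\tag{3}$$

**Step 4:** As $\sum_aN_a=T$, the right side of (3) averages to $1/2$ over the arms. The mean of squares is at least the square of the mean, so
$$\max_aR_a\ \ge\ \frac1K\sum_{a=1}^KR_a\ \ge\ \frac{\Delta T}4=\frac18\min\Big\{T,\frac{\sqrt{2KT}}\kappa\Big\}.\qquad∎$$

### A.2 Proofs for Problem-dependent Regret

**Proof of Lemma 6.** Fix a round $t$ and a past history, and suppose that $A_t=a$. Let $G$ and $G'$ be the laws of the message under $\nu$ and $\nu'$. For a set $S$, put $m=\inf_rM_t(S\mid r)$. The function $r\mapsto M_t(S\mid r)$ takes values in $[m,e^\epsilon m]$, so
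$$|G(S)-G'(S)|\le(e^\epsilon-1)\,m\,\mathrm{TV}(f_a,f')\le\sqrt\eta\,\min\{G(S),G'(S)\}.$$
Thus $G$ and $G'$ are equivalent, and $\rho_t=dG/dG'$ satisfies $|\rho_t-1|\le\sqrt\eta$. Consequently,
$$\int\rho_t\,dG=1+\int(\rho_t-1)^2\,dG'\le1+\eta .$$

The likelihood ratio is $L^+=\prod_{t:A_t=a}\rho_t(Z_t)^{-1}$. Define
$$L^-=\prod_{t:\,A_t=a}\frac{\rho_t(Z_t)}{1+\eta}.$$
Under $\nu$, each factor has conditional mean at most one given $(\mathcal H_{t-1},A_t)$. Hence $\mathbb E_\nu[L^-]\le1$, and $L^+L^-=(1+\eta)^{-N_a}$ by construction. ∎

**Proof of Theorem 7.**

**Step 1:** Fix a suboptimal arm $a$, an alternative $f'$ with mean $\mu'$, and $\gamma\in(0,1)$. Let $\nu'$ and $\eta>0$ be as in Lemma 6. Put $n=\gamma\ln T/\eta$ and $E=\{N_a\le n\}$. In $\nu'$, each draw of another arm costs at least $\mu'-\mu^*$. For large $T$ we have $n<T$, and so
$$\mathbb P_{\nu'}(E)\le\frac{\mathrm{Reg}(\pi,\nu',T)}{(\mu'-\mu^*)(T-n)}.$$

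**Step 2:** By Lemma 6 and Cauchy–Schwarz,
$$(1+\eta)^{-n/2}\,\mathbb P_\nu(E)\le\mathbb E_\nu\big[\mathbf 1_E\sqrt{L^+L^-}\big]\le\sqrt{\mathbb P_{\nu'}(E)}.$$
Hence $\mathbb P_\nu(E)^2\le T^\gamma\,\mathbb P_{\nu'}(E)$. This tends to zero by Step 1 and consistency.

**Step 3:** Since $\mathbb E_\nu[N_a]\ge n(1-\mathbb P_\nu(E))$, we get $\liminf_T\mathbb E_\nu[N_a]/\ln T\ge\gamma/\eta$. Let $\gamma\to1$ and take the supremum over alternatives. Multiplying by $\mu^*-\mu_a$ and summing over the suboptimal arms proves the theorem. ∎

## Appendix B. Proofs of Section 4.4 (Discussion)

### B.1 Proofs for Other Readings of the Local Model

**Proof of Proposition 8.** Put $\beta=e^\epsilon-1$.

*Setting 1.* Let every arm of $\nu_0$ be $\mathcal N(0,1)$, and let arm $a$ of $\nu_a^+$ be $\mathcal N(\Delta,1)$. These two laws are at total variation distance at most $\Delta$. Lemma 6 provides $L_a^-\ge0$ with $\mathbb E_0[L_a^-]\le1$ and
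$$L_a^+L_a^-\ge(1+\beta^2\Delta^2)^{-N_a}\ge1-\beta^2\Delta^2N_a.$$
The proof of Theorem 4 needs nothing else about $L_a^-$. It therefore gives (2) with $\beta$ in place of $\kappa$, which is stronger than the claim.

*Setting 2.* Use the Bernoulli environments of Section 4, with $\Delta=\frac12\min\{1,\ \beta^{-1}\sqrt{K/T}\}$. In round $t$, let $\bar M$ be the average of $M_t(\cdot\mid\mathbf x)$ over $\mathbf x\in\{0,1\}^K$. Let $\rho_{\mathbf x}$ be the density of $M_t(\cdot\mid\mathbf x)$ with respect to $\bar M$. Under $\nu_a^\pm$, the message has density $1\pm\Delta u_{t,a}$, where
$$u_{t,a}=2\cdot2^{-K}\sum_{\mathbf x}(2x_a-1)\rho_{\mathbf x}\in[-2,2].$$

At almost every message, the numbers $\rho_{\mathbf x}$ average to one and are within a factor $e^\epsilon$ of each other. They thus lie in an interval of length $\beta$, and their variance over uniform $\mathbf x$ is at most $\beta^2/4$. The functions $2x_a-1$ are orthonormal and have mean zero, so Bessel's inequality gives $\sum_au_{t,a}^2\le\beta^2$.

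Put $D_a=\Delta^2\sum_{t=1}^Tu_{t,a}(Z_t)^2$. Then $\sum_aD_a\le K/4$ and
$$L_a^+L_a^-=\prod_{t=1}^T\big(1-\Delta^2u_{t,a}(Z_t)^2\big)\ge1-D_a.$$
Hence $\sqrt{W_aL_a^+L_a^-}\ge1-N_a/T-D_a$, whose average over the arms is at least $1/4$. The first inequality of (3) now gives $\max_aR_a\ge\Delta T/16$, as claimed. ∎

### B.2 Proofs for Non-local Privacy

We use the inequality of Kingman (1962): if a random walk starts at zero and has i.i.d. increments with mean $-m<0$ and variance $\sigma^2$, then its supremum has expectation at most $\sigma^2/(2m)$.

**Proof of Proposition 9.**

**Step 1 (algorithm):** Let $B=\lceil4/\epsilon^2\rceil$, $n=\lfloor T/(2B)\rfloor$ and $b=\sqrt{T/2}$. If $n=0$, always drawing arm 1 suffices. Otherwise, split the first $2Bn$ rounds into blocks of length $2B$. For block $j$, define
$$Y_j=\sum_{t\text{ in first half}}x_{t,1}-\sum_{t\text{ in second half}}x_{t,2}+\xi_j,$$
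where the $\xi_j$ are independent with density $\frac\epsilon2e^{-\epsilon|y|}$. Let $S_j=Y_1+\dots+Y_j$. Let $\tau$ be the first $j\le n$ with $|S_j|\ge b$, or $n$ if there is none.

In each of the first $\tau$ blocks, the algorithm draws arm 1 in the first half and arm 2 in the second half, and computes $Y_j$. Afterwards it always draws arm 1 if $S_\tau\ge0$, and arm 2 otherwise.

**Step 2 (privacy):** Changing one outcome vector shifts at most one $Y_j$, by at most one. This changes the density of $(Y_1,\dots,Y_n)$ by a factor of at most $e^\epsilon$. The actions are a function of this vector, so the algorithm is $\epsilon$-DP.

A conditional action probability is a ratio of the probabilities of two action prefixes. It therefore changes by a factor of at most $e^{2\epsilon}$. A prefix of probability zero has probability zero for all inputs, and after it we define the next action to be uniform.

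**Step 3 (regret):** Suppose that arm 1 is better by $d>0$. The other case is symmetric. The $Y_j$ are i.i.d. with mean $Bd$ and variance at most $B/2+2/\epsilon^2\le B$. By Wald's identity, the first $\tau$ blocks cost
$$Bd\,\mathbb E[\tau]=\mathbb E[S_\tau]\le b+B+\mathbb E\max_{j\le n}|Y_j-Bd|\le b+B+\sqrt{nB}\le2b+B.$$

If neither threshold is reached, fewer than $2B$ rounds remain. If $S_\tau\ge b$, the remaining rounds cost nothing. By the inequalities of Kingman and Markov, $\mathbb P(S_\tau\le-b)\le1/(2db)$, so this last case contributes at most $T/(2b)=b$. The total is at most $3b+3B\le3\sqrt T+3B$. ∎
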